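# THE GRAPHICAL TRAVELING SALESMAN POLYHEDRON AND THE STEINER TREE DOMINANT OF SERIES-PARALLEL GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all the facets of the graphical traveling salesman polyhedron of a series-parallel graph when every node must be visited. Apart from nonnegativity and cut inequalities, they come from theta graphs glued along paths, and their coefficients obey a product formula. For an arbitrary set of terminals, we give a finite and explicit linear description of the dominant of the Steiner tree polytope of a series-parallel graph. All its nonzero edge coefficients are powers of two. Both results rest on a local model of closed walks. This model also describes the graphical Steiner traveling salesman polyhedron of a series-parallel graph, by an infinite family of inequalities with real parameters.

**Key words.** graphical traveling salesman problem, Steiner tree, series-parallel graph, facet

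**AMS subject classifications.** 05C85, 90C27, 90C57

## 1. Introduction.

Let $G=(V,E)$ be a connected graph and $T\subseteq V$ a set of at least two *terminals*. The other nodes are *Steiner nodes*. A *tour* is a closed walk that visits every terminal. It may repeat nodes and edges, and we identify it with the vector $x\in\mathbb Z_+^E$ of its edge multiplicities. A *Steiner tree* is a tree of $G$ containing $T$, identified with its incidence vector. The *graphical Steiner traveling salesman polyhedron* and the *Steiner tree dominant* are

$$\mathrm{GTSP}(G,T)=\mathrm{conv}\{\text{tours}\}+\mathbb R^E_+,\qquad \mathrm{STD}(G,T)=\mathrm{conv}\{\text{Steiner trees}\}+\mathbb R^E_+ .$$

The *graphical traveling salesman polyhedron* is $\mathrm{GTSP}(G)=\mathrm{GTSP}(G,V)$. A graph is *series-parallel* if it has no $K_4$ minor.

Baïou and Mahjoub [1] described the polytope of the *simple* cycles through $T$ in a series-parallel graph. They asked for a description of $\mathrm{GTSP}(G,T)$ in the same class, and observed that none was known even for $T=V$. They also noted the lack of a description for Steiner trees. For series-parallel $G$ we prove the following.

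- We list all the facets of $\mathrm{GTSP}(G)$ (Theorem 6).
- For every $T$, we describe $\mathrm{STD}(G,T)$ by an explicit finite family of inequalities whose nonzero edge coefficients are powers of two (Theorem 12).
- For every $T$, we describe $\mathrm{GTSP}(G,T)$ by a family with real parameters (Theorem 5). This result is weaker than the other two: the family is infinite, and we do not identify its facet-defining members when $T\ne V$.

Cornuéjols, Fonlupt, and Naddef [4] solved the graphical problem on series-parallel graphs in linear time, extending the warehouse algorithm of Ratliff and Rosenthal [12]. They also introduced the path inequalities, which show that cuts do not suffice in this class. The graphs for which nonnegativity and cut inequalities do describe $\mathrm{GTSP}(G)$ were characterized by Fonlupt and Naddef [6]; see also Conforti, Fiorini, and Pashkovich [3]. The idea of gluing facets of $\mathrm{GTSP}(G)$, and path inequalities in particular, is due to Naddef and Rinaldi [11]. Our inequalities are compositions of this kind. What Theorem 6 adds is the exact list of those that are needed, and the proof that there are no other facets.

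For $\mathrm{STD}(G,T)$, Chopra and Rao [2] studied the Steiner partition and odd hole inequalities and conjectured a description for 2-trees. Didi Biha, Kerivin, and Mahjoub [5] disproved the conjecture. They obtained a description for series-parallel graphs under conditions on the terminals. Exact formulations with additional node variables were given by Goemans [8] and by Margot, Prodon, and Liebling [9]. Goemans also derived large classes of facets by projection. Our inequalities for trees are of that projected type, and the new point is that the multipliers can be restricted to powers of two. More generally, dynamic programs yield extended formulations (Martin, Rardin, and Campbell [10]), and Lemma 4 below follows that principle. Such formulations do not by themselves identify the facets in the edge variables.

Section 2 develops the local model and proves Theorem 5. Section 3 states the description of $\mathrm{GTSP}(G)$, and section 4 completes its proof. Section 5 treats Steiner trees. We close this section with some notation.

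For $W\subseteq V$, $\delta(W)$ is the set of edges with exactly one end in $W$, and $G(W)$ is the subgraph induced by $W$. The cut $\delta(W)$ is a *Steiner cut* if both shores contain a terminal. We write $x(F)=\sum_{e\in F}x(e)$. A 2-connected graph has at least three nodes.

Partition $V$ into at least two classes that induce connected subgraphs. The associated *quotient* is the simple graph $H$ on these classes, two classes being adjacent if an edge of $G$ joins them. Its terminals are the classes that meet $T$. Quotients of series-parallel graphs are series-parallel. The *lift* of an inequality on $H$ is obtained by replacing each variable by the sum of the variables of the corresponding edges of $G$. Lifts of valid inequalities are valid.

## 2. The polyhedron GTSP(G,T).

From now on $G$ is series-parallel. Call a quotient *reduced* if it is 2-connected and all its nodes of degree two are terminals.

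**LEMMA 1.** *Let $P$ stand for GTSP or STD. The facet-defining inequalities of $P(G,T)$, other than nonnegativity constraints, are exactly the lifts of the inequalities $wx\ge b$, with $w>0$ and $b>0$, that define facets for quotients $H$. Each such $H$ is a single edge or is reduced.*

*Proof.* Scale so that $b=1$. The facets in question correspond to the vertices of the blocker $\{w\ge0: wx\ge1\text{ on }P\}$ [7], and these vertices are coordinatewise minimal.

Given a vertex $w$, take as classes the components formed by the edges of weight zero. By minimality, $w$ vanishes inside each class and is constant on the edges between any two classes. So $w$ is the lift of a positive point $\bar w$ of the blocker for $H$. A decomposition of $\bar w$ would lift to one of $w$, so $\bar w$ is a vertex.

Conversely, let $\bar w$ be a vertex, and write its lift as $w=(w'+w'')/2$ with $w',w''$ in the blocker for $G$. Both vanish inside the classes. Taking minima over the edges between each pair of classes gives two points of the blocker for $H$ whose average is at most $\bar w$. Both must equal $\bar w$. Hence $w',w''\ge w$, and $w'=w''=w$.

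Finally, a linear function that is constant on the optimal solutions in $H$ is a multiple of $\bar w$. If $H$ had a cut node, the restriction of $\bar w$ to a block would contradict this. If a Steiner node had just two edges $e,f$, so would $x(e)-x(f)$. □

Fix a reduced quotient $H$. Its edges are called *real*. Form $\hat H$ by adding a *virtual* edge $uv$ whenever $u,v$ are nonadjacent and $H-\{u,v\}$ has at least three components. Tutte's decomposition [13] of $H$ has only cycles and bonds as parts, since a 3-connected part would give a $K_4$ minor. Therefore $\hat H$ arises from a cycle by repeatedly gluing a new cycle along an existing edge. We call these cycles *cells*. They are the chordless cycles of $\hat H$ and form a basis of its cycle space.

Let $d(e)$ be the number of cells containing $e$. Virtual edges have $d(e)\ge3$. An edge is *private* if $d(e)=1$. It is *bare* if it is private and both its ends are Steiner nodes; its cell is then denoted by $Q_e$.

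The cells and the edges of $\hat H$ are the vertices of a tree $\mathcal T$, in which $Q$ is joined to $e$ when $e\in Q$. The pair $(Q,e)$ is called a *link*. The gluing construction gives the following facts.

**REMARK 2.**

(i) *The cells and edges containing a node $v$ form a subtree $\mathcal T_v$, in which every cell has degree two.*

(ii) *A link $(Q,e)$ splits the real edges into two nonempty sets, $N(Q,e)$ on the side of $Q$ and $M(Q,e)$ on the side of $e$. They share only the ends of $e$. A path in $N(Q,e)$ between these ends passes through all nodes of $Q$ and consists of one path in each $M(Q,f)$, $f\in Q\setminus\{e\}$.*

(iii) *A node on two private edges of one cell has degree two, so it is a terminal. By considering a cell farthest from $e$, we see that $N(Q,e)$ covers a terminal other than the ends of $e$.*

We now encode tours by local data. Let $Z$ be a set of Steiner nodes such that any two nodes of $Z$ in a common cell are the ends of a bare edge. By Remark 2(iii), a cell contains at most two nodes of $Z$. A cell or edge is *dead* if it meets $Z$, and *live* otherwise.

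A *state* consists of such a set $Z$ and of numbers $x(e),y(Q,e)\in\{0,1,2\}$ satisfying the following rules.

- We have $x(e)=0$ on virtual and dead edges, and $y(Q,\cdot)=0$ on dead cells.
- For a live cell $Q$, the vector $y(Q,\cdot)$ is zero, or all ones ($Q$ is *odd*), or has a single nonzero entry, equal to 2, at an edge called the *gap* of $Q$.
- For a live edge $e$, the sum $x(e)+\sum_{Q\ni e}y(Q,e)$ is positive and even. The list of its terms is the *pattern* at $e$.

A state is *proper* if no live cell has the zero vector.

**LEMMA 3.** *In every state, $x$ is a tour of $H$. Every tour $x\le2$ belongs to a proper state. In any state, $x$ has only even entries if and only if no cell is odd.*

*Proof.* In a state, $x$ is congruent modulo 2 to the sum of the odd cells. This gives the last assertion and shows that all degrees are even.

We show by induction that if $y(Q,e)>0$, then the support of $x$ joins the ends of $e$ within $N(Q,e)$. Every other edge $f$ of $Q$ is live and has $y(Q,f)\le1$. So $x(f)>0$ or $y(Q',f)>0$ for another cell $Q'$, and the ends of $f$ are joined within $M(Q,f)$, as required. Thus the ends of every live edge are joined. Moreover $\hat H-Z$ is connected, because each cell remains connected and two cells sharing an edge keep a common node. Hence $x$ is a tour.

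Conversely, let $x\le2$ be a tour and $Z$ the set of nodes it misses. Let $u,v\in Z$ lie in a cell $Q$. If $uv$ is a nonprivate edge, then $\{u,v\}$ separates two terminals by Remark 2(iii). The same holds if $u,v$ are nonadjacent, since each of the two $u$–$v$ arcs of $Q$ contains two consecutive private edges or a nonprivate edge. Both cases are impossible, so $uv$ is bare.

Write $x$ modulo 2 as a sum of cells, and declare these cells odd. If $Q$ is odd, the restriction of $x$ to $N(Q,e)$ has odd degree at both ends of $e$. So odd cells are live.

For any other live cell $Q$, call $f\in Q$ *broken* if the support does not join its ends within $M(Q,f)$. Since the support is connected, at most one edge of $Q$ is broken. Root $\mathcal T$ at an edge. Choose as the gap of $Q$ its broken edge if there is one, and its parent edge otherwise.

The sum at each live edge $e$ is even, and it remains to prove it positive when $x(e)=0$. The support contains a path between the ends of $e$ in some $N(Q,e)$. Choose $Q$ to be a child of $e$ if possible. By Remark 2(ii), $Q$ is live. If it is odd we are done. Otherwise no edge of $Q$ other than $e$ is broken, so if $Q$ is a child, its gap is $e$. If $Q$ is the parent, then $e$ is broken in $Q$ by the choice of $Q$, and is again the gap. □

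Given real numbers $\beta(Q)$ on the cells and $\mu(e)$ on the edges of $\hat H$, put

$$s(v)=\sum_{Q\ni v}\beta(Q)-\sum_{e\ni v}\mu(e),\qquad \mathrm{val}(\beta,\mu)=\sum_e\mu(e)-\sum_Q\beta(Q).$$

We call $(\beta,\mu)$ a *potential* if

$$\beta(Q)\ge0,\quad \mu(e)\le\beta(Q)\qquad\text{for all links }(Q,e),\tag{1}$$

$$\sum_{v\in Z}s(v)\ \ge\sum_{e\subseteq Z,\ e\text{ bare}}\bigl(\beta(Q_e)-\mu(e)\bigr)\qquad\text{for all sets }Z\text{ of Steiner nodes}.\tag{2}$$

Let $w\ge0$ be weights on the real edges, and let $a(Q,e)$ be real numbers on the links. Let $L(e)$ be the list of the numbers $a(Q,e)$, $Q\ni e$, together with $w(e)$ if $e$ is real. Consider the conditions

$$\mu(e)\le w(e)\qquad\text{for all real }e,\tag{3}$$

$$\sum_{e\in Q}a(Q,e)\le2\beta(Q)\qquad\text{for all }Q,\tag{4}$$

$$\text{every nonempty sublist of }L(e)\text{ of even size has sum at least }2\mu(e),\qquad\text{for all }e.\tag{5}$$

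**LEMMA 4.** *The minimum weight of a Steiner tree of $H$ is the maximum of $\mathrm{val}(\beta,\mu)$ over the potentials satisfying* (3). *The minimum weight of a tour is the maximum of $2\,\mathrm{val}(\beta,\mu)$ over the potentials satisfying* (3)–(5) *for some $a$. In both cases, some optimal potential admits numbers $\eta(e,v)\ge0$, for $e$ bare and $v\in e$, such that*

$$\eta(e,u)+\eta(e,v)=\beta(Q_e)-\mu(e)\qquad\text{for all bare }e=uv,\tag{6}$$

$$s(v)\ge\sum_e\eta(e,v)\qquad\text{for all Steiner nodes }v.\tag{7}$$

*Proof.* Every tour dominates a tour with entries at most 2. By Lemma 3, the minimum weight of a tour is therefore that of a state. Likewise, twice the minimum weight of a Steiner tree is the minimum weight of a state without odd cells. We treat tours. For trees, the same argument applies with the value 1 forbidden everywhere, and then $a$ does not appear.

Given a state, give the link $(Q,e)$ the cost $0$, $a(Q,e)$, or $2\beta(Q)$ according as $y(Q,e)$ is 0, 1, or 2. At a live edge $e$, these costs and $w(e)x(e)$ add up to at least $2\mu(e)$. At a live cell $Q$, the costs add up to at most $2\beta(Q)$. Hence

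$$wx\ \ge\ 2\,\mathrm{val}(\beta,\mu)+2\Bigl(\sum_{Q\text{ dead}}\beta(Q)-\sum_{e\text{ dead}}\mu(e)\Bigr).$$

The expression in parentheses is the slack of (2) for $Z$. So $wx\ge2\,\mathrm{val}(\beta,\mu)$.

For the reverse inequality, consider a linear program with the following nonnegative variables:

- $z(v)$ for each Steiner node and $z(e)$ for each bare edge;
- $\rho(Q,\pi)$ for each vector $\pi$ allowed at a live cell $Q$;
- $\rho(e,\pi)$ for each pattern $\pi$ allowed at a live edge $e$.

Put $z(v)=0$ at terminals. Require $z(e)\le z(v)$ for $e$ bare and $v\in e$. For each cell or edge $R$, require

$$\sum_\pi\rho(R,\pi)+\sum_{v\in R}z(v)-\sum_{e\subseteq R,\ e\text{ bare}}z(e)=1.\tag{8}$$

For each link $(Q,e)$ and $k=1,2$, require that $\rho(Q,\cdot)$ and $\rho(e,\cdot)$ give the same mass to $y(Q,e)=k$. Minimize the total cost, where $\rho(e,\pi)$ costs $w(e)$ times the entry $x(e)$ of $\pi$.

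Every state gives a feasible solution. Conversely, a feasible solution defines a probability distribution at each $R$. With probability $\rho(R,\pi)$, $R$ is live and carries $\pi$. With probability $z(e)$, $Z\cap R$ consists of the ends of the bare edge $e\subseteq R$. Finally, $Z\cap R=\{v\}$ with probability $z(v)$, reduced by $z(e)$ if $v$ lies on a bare edge $e$ of $R$. There is at most one such edge.

At each link $(Q,e)$, the two distributions induce the same law of $(Z\cap e,\,y(Q,e))$. Since $\mathcal T$ is a tree, they can be glued into a joint distribution. By Remark 2(i), this is a distribution on states. Its expected weight is the cost of the solution. So the optimum of the program is the minimum weight of a state.

Take an optimal dual solution. Denote its multipliers by $2\mu(e)$ and $-2\beta(Q)$ for (8), by $c_k(Q,e)$ for the link equations, and by $2\eta(e,v)\ge0$ for $z(e)\le z(v)$. With $c_0=0$, the dual constraints for the variables $\rho$ read

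$$w(e)x(e)+\sum_{Q\ni e}c_{y(Q,e)}(Q,e)\ge2\mu(e),\qquad \sum_{e\in Q}c_{y(Q,e)}(Q,e)\le2\beta(Q),$$

for all allowed patterns and vectors. They imply (1) and (3)–(5) with $a=c_1$. The constraints for the variables $z$ are (7), and (6) with $\ge$ in place of $=$. By (1) we can lower $\eta$ to obtain (6). Summing (7) over $Z$ then gives (2). The dual objective is $2\,\mathrm{val}(\beta,\mu)$. □

Lemmas 1 and 4 yield our first description.

**THEOREM 5.** *If $G$ is series-parallel, then $\mathrm{GTSP}(G,T)$ is described by $x\ge0$, the inequalities $x(\delta(W))\ge2$ for Steiner cuts, and the lifts of the inequalities $wx\ge2\,\mathrm{val}(\beta,\mu)$. The latter range over all reduced quotients and all real solutions $(w,\beta,\mu,a)$ of* (1)–(5) *with $w\ge0$.*

## 3. The polyhedron GTSP(G).

In this section and the next, $T=V$. Every 2-connected quotient $H$ is then reduced, and $Z=\emptyset$ in every state.

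Suppose that each cell $Q$ selects one of its nonprivate edges, called its *base*, in such a way that every edge $e$ of $\hat H$ is of one of three kinds:

- a *unit edge*, which is the base of no cell;
- a *sum edge*, which is the base of exactly one cell;
- a *pole*, which is the base of all the cells containing it, with $d(e)\ge3$ odd.

Define lengths as follows. A unit edge has $\ell(e)=1$. The length $\ell(Q)$ of a cell is the sum of the lengths of its edges other than the base; none of these is a pole. A sum edge that is the base of $Q$ has $\ell(e)=\ell(Q)$. This recursion ends because $\mathcal T$ is a tree. The choice of bases is a *marking* of $H$ if $\ell(Q)\ge3$ whenever the base of $Q$ is a pole.

Given a marking, impose one equation for each link $(Q,e)$:

$$w(e)=\begin{cases}(\ell(Q)-2)\,\beta(Q)&\text{if }e\text{ is a pole},\\ \ell(e)\,\beta(Q)&\text{otherwise}.\end{cases}\tag{9}$$

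The solutions form a line, spanned by a positive vector $(w,\beta)$ that is found by multiplying the prescribed ratios along $\mathcal T$. The *theta-tree inequality* of the marking is

$$\sum_{e\text{ real}}w(e)x(e)\ \ge\ \sum_{e\text{ pole}}w(e)+\sum_{e\text{ not a pole}}\bigl(2-d(e)\bigr)w(e).\tag{10}$$

The sums on the right include the virtual edges.

For example, let $H$ be a theta graph, formed by an odd number $k\ge3$ of internally disjoint paths $P_j$ with common ends and with $n_j\ge3$ edges. The virtual edge between these ends is a pole, and (10) is the path inequality of [4],

$$\sum_j\frac{x(P_j)}{n_j-2}\ge1+\sum_j\frac{n_j}{n_j-2}.$$

In general, expanding the sum edges turns the cells at each pole into such a theta graph in $\hat H$, and these theta graphs overlap along paths. For instance, take two copies of the theta graph with $k=3$ and all $n_j=3$, and glue them along a two-edge subpath of $P_1$. The resulting graph has 13 nodes and 16 edges, and (10) reads $x(E)\ge16$.

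**THEOREM 6.** *If $G$ is series-parallel, then the facets of $\mathrm{GTSP}(G)$ are defined exactly by*

(a) *$x(e)\ge0$, where $e$ is not a bridge;*

(b) *$x(\delta(W))\ge2$, where $\emptyset\ne W\ne V$ and both $G(W)$ and $G(V\setminus W)$ are connected;*

(c) *the lifts of the theta-tree inequalities of the marked 2-connected quotients of $G$.*

*In* (c), *different marked quotients give different facets.*

It is convenient to enlarge $\mathcal T$ by attaching a leaf to each real edge $e$. The new *leaf link* carries the value $x(e)$, and the old links are *cell links*. A state is now an assignment of values $y_i\in\{0,1,2\}$ to all links $i$.

Each link $i$ at an edge $e$ has two sides, and a real edge is counted on the side that contains its leaf. Let $N_i$ be the side away from $e$ and $M_i$ the other side. Both contain real edges. Two proper states with the same value on $i$ can be *spliced*, by taking one on $N_i$ and the other on $M_i$.

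**LEMMA 7.** *Inequality* (10) *defines a facet of $\mathrm{GTSP}(H)$.*

*Proof.* Put $a(Q,e)=(2-\ell(Q))\beta(Q)$ if $e$ is the base of $Q$, and $a(Q,e)=w(e)$ otherwise. Then (4) holds with equality. If $e$ is not a pole, all its cells have the same value $\beta$, and we put $\mu(e)=\beta$. If $e$ is a pole, put $2\mu(e)=-(d(e)-1)w(e)$.

At a unit edge, all terms of $L(e)$ equal $\beta$. At a sum edge, one term is $2\beta-w(e)$ and the others equal $w(e)\ge2\beta$. At a pole, the cell terms equal $-w(e)$. Thus (1)–(5) hold. Also

$$2\,\mathrm{val}(\beta,\mu)=\sum_e\Bigl(2\mu(e)-\sum_{Q\ni e}a(Q,e)\Bigr),$$

which is, term by term, the right side of (10). So (10) is valid by Lemma 4. By the first part of the proof of that lemma, it is tight for every state that uses only the following choices, all unmentioned entries being zero:

- at a cell, all ones, or a gap at an edge that is not a pole;
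- at a unit edge, a 2 on one link, or ones on two links;
- at a sum edge, a 2 on one cell link, or ones on the base link and one other link;
- at a pole, ones on all cell links but one, or, if the pole is real, on all links.

Call these states *good*. On each cell link the two ends allow the same values, namely $\{0,1\}$ at a pole and $\{0,1,2\}$ elsewhere. Hence every listed choice extends to a good state.

Suppose that $ux$ is constant on good states. We show that $u$ is a multiple of $w$. By splicing, the $u$-weight of $N_i$ in a good state is a function $h_i(y_i)$. Put $a_i'=h_i(1)-h_i(0)$ and, when defined, $\beta_i'=(h_i(2)-h_i(0))/2$. For the leaf link at $e$, take $a_i'=\beta_i'=u(e)$.

At an edge, the sides $N_i$ partition the real edges. At a cell, the sides $M_i$ do. In both cases $\sum_ih_i(y_i)$ is therefore the same for all listed choices. This has the following consequences.

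At a cell $Q$, the $\beta_i'$ have a common value $\beta'(Q)$, and $\sum_i a_i'=2\beta'(Q)$.

At a unit edge $e$, the $\beta_i'$ have a common value $w'(e)$, and any two $a_i'$ sum to $2w'(e)$. There is a leaf link or there are at least three links, so all $a_i'$ equal $w'(e)$.

At a sum edge $e$ that is the base of $Q$, all cells have the same $\beta'$. All links other than the base link have the same $a_i'$, which we call $w'(e)$. By the equation at $Q$, $w'(e)=\sum_{f\in Q\setminus\{e\}}w'(f)$.

At a pole $e$, all cell links have the same $a_i'$, which we call $-w'(e)$. If $e$ is real, then $u(e)=w'(e)$.

It follows that $(w',\beta')$ solves (9) and that $w'=u$ on the real edges. So $u$ is a multiple of $w$. □

## 4. Proof of Theorem 6.

The inequality $x(e)\ge0$ defines a facet exactly when some tour avoids $e$, that is, when $e$ is not a bridge. Quotients with a single edge give (b). By Lemmas 1 and 7, the main task is to show that every facet $wx\ge b$ with $w>0$ for a 2-connected quotient $H$ comes from a marking. Fix such a facet.

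All states in this section are proper, and *optimal* means of weight $b$. Optimal tours have entries at most 2. By Lemma 3, a function $ux$ that is constant on the optimal states is a multiple of $wx$. In particular,

$$\text{if }ux\text{ is constant on the optimal states and }u\text{ has a zero entry, then }u=0.\tag{11}$$

Let $f_i(k)$ and $g_i(k)$ be the minimum weights of $N_i$ and $M_i$ over the assignments that obey the rules on that side and have $y_i=k$. They are finite, by induction, since every edge has at least two links. Define

$$\alpha_i=f_i(1)-f_i(0),\quad 2\beta_i=f_i(2)-f_i(0),\quad \bar\alpha_i=g_i(0)-g_i(1),\quad 2\bar\beta_i=g_i(0)-g_i(2).$$

We have $\bar\beta_i\ge0$. For the leaf link at $e$, $\alpha_i=\beta_i=w(e)$.

In an optimal state, $N_i$ and $M_i$ have weights $f_i(y_i)$ and $g_i(y_i)$. The patterns that optimal states use at an edge are exactly those minimizing $\sum f_i(y_i)$. The vectors that they use at a cell are exactly those minimizing $\sum g_i(y_i)$.

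Let $A_i$ be the set of values of $y_i$ in optimal states. By (11), neither $f_i$ nor $g_i$ is constant on $A_i$. In particular $|A_i|\ge2$.

Let $\varepsilon_i$ be 1 if $y_i=1$, and 0 otherwise. We say that a side of $i$ *detects parity* if there is a nonzero vector $u$, supported on that side, such that $ux-\varepsilon_i$ is constant on the optimal states. By (11), this implies $1\in A_i$. We shall use two facts.

(D1) *If $2\notin A_i$, both sides of $i$ detect parity.* Indeed, a multiple of the restriction of $w$ to that side serves as $u$.

(D2) *Among the links $i$ of a cell, at most one has a side $M_i$ that detects parity.* Indeed, all these links have the same $\varepsilon_i$. The difference of two detecting vectors would be nonzero and would vanish on a third side, contrary to (11).

**LEMMA 8.** *Let $Q$ be a cell, and let $\beta(Q)$ be the largest $\bar\beta_i$ over its links. Then $\beta(Q)>0$ and $\sum_i\bar\alpha_i\le2\beta(Q)$. Every link $i$ of $Q$ satisfies*

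$$0\in A_i,\qquad\beta_i=\beta(Q),\qquad\alpha_i=2\beta(Q)-\sum_{j\ne i}\bar\alpha_j,\tag{12}$$

*and $\bar\beta_i=\beta(Q)$ if $2\in A_i$.*

*Proof.* Relative to $\sum_i g_i(0)$, a gap at $i$ saves $2\bar\beta_i$, and the all-ones vector saves $\sum_i\bar\alpha_i$. This gives the last assertion. Since $|A_i|\ge2$, some gap is optimal, so $\sum_i\bar\alpha_i\le2\beta(Q)$.

By (D1) and (D2), at most one link of $Q$ has $2\notin A_i$. So at least two gaps are optimal. Therefore $0\in A_i$ and $\beta_i=\max_{j\ne i}\bar\beta_j=\beta(Q)$ for every $i$, and the formula for $\alpha_i$ follows.

If $\beta(Q)=0$, then $g_i(0)=g_i(2)$ for every $i$. Every $M_i$ then detects parity, contrary to (D2). □

The next lemma is the central step.

**LEMMA 9.** *Let $i=(Q,e)$ be a cell link.*

(i) *If $\alpha_i>\beta(Q)$, then $N_i$ detects parity.*

(ii) *If $\bar\alpha_i<\beta(Q)$, then $M_i$ detects parity.*

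*Proof.* We use induction on the number of links in the side concerned. Write $\beta=\beta(Q)$.

(i) By (12), another link $j$ of $Q$ has $\bar\alpha_j<\beta$. By induction $M_j$ detects parity. Since $M_j\subseteq N_i$ and $\varepsilon_j=\varepsilon_i$, so does $N_i$.

(ii) By (D1) we may assume that $2\in A_i$, so $\bar\beta_i=\beta$. Let $J$ be the set of the other links at $e$. The numbers $g_i(2)$, $g_i(0)$, and $g_i(1)$ are the minima of $\sum_{j\in J}f_j(y_j)$ when $\sum_{j\in J}y_j$ is, respectively, even, positive and even, and odd.

As $g_i(2)<g_i(0)$, the first minimum is attained only at $y=0$. The other two exceed it by $2\beta$ and by $2\beta-\bar\alpha_i>\beta$. Hence $\beta_j\ge\beta$ and $\alpha_j>\beta$ for all $j\in J$. Consequently a minimizer for $g_i(0)$ consists of a single 2, and a minimizer for $g_i(1)$ of a single 1. Thus $\varepsilon_i=\sum_{j\in J}\varepsilon_j$ in every optimal state.

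Each $N_j$, $j\in J$, detects parity. If $2\notin A_j$, this is (D1). Otherwise $\beta_j=\beta<\alpha_j$, so $j$ is a cell link and induction applies. The detecting vectors have disjoint supports, and their sum shows that $M_i$ detects parity. □

**LEMMA 10.** *Each cell $Q$ has exactly one link $i$, called its base link, for which $M_i$ detects parity. Every other link $j$ of $Q$ has $A_j=\{0,1,2\}$ and $\alpha_j\ge\beta(Q)$, and $N_j$ detects parity. The base link has $\{0,1\}\subseteq A_i$ and*

$$\alpha_i=2\beta(Q)-\sum_{j\ne i}\alpha_j\le0.\tag{13}$$

*Proof.* The cell has at least three links, and $\sum\bar\alpha_j\le2\beta(Q)$. So some link $i$ has $\bar\alpha_i<\beta(Q)$. By Lemma 9, $M_i$ detects parity, and by (D2) no other $M_j$ does.

In particular $Q$ is odd in some optimal state. So $\sum\bar\alpha_j=2\beta(Q)$, and (12) gives $\alpha_j=\bar\alpha_j$ for all links of $Q$. For $j\ne i$, (D1) gives $2\in A_j$, and Lemma 9 gives $\alpha_j\ge\beta(Q)$. Finally, $N_j$ contains $M_i$ and so detects parity. □

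Take the edge of the base link as the base of $Q$.

**LEMMA 11.** *These bases form a marking, and $w$ extends to the virtual edges so that $(w,\beta)$ solves* (9).

*Proof.* Consider the links at an edge $e$. All of them have $\beta_i>0$. Relative to $\sum f_i(0)$, a pattern pays $\alpha_i$ for a 1 on $i$ and $2\beta_i$ for a 2. We distinguish two cases.

*Case 1. Some optimal pattern contains a 2.* Such a pattern has no other nonzero entry, since otherwise the 2 could be removed. Let $2\beta>0$ be its cost. Then $\beta_i\ge\beta$ for all $i$, and $\alpha_i+\alpha_j\ge2\beta$ for $i\ne j$. So every optimal pattern is a single 2 or a pair of ones. By Lemma 10, cell links that are not base links have $\beta_i=\beta$.

Every cell link belongs to an optimal pair, since $1\in A_i$. So does the leaf link, if there is one. Otherwise it takes the value 2, and $w(e)=\beta$. An optimal pair of cell links contains a link with $\alpha_i\le\beta$, and that link forms an optimal pair with the leaf link, a contradiction.

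Suppose that there is no base link at $e$. Then all $\alpha_i\ge\beta$, and hence all $\alpha_i=\beta$. So $e$ is a unit edge with $w(e)=\beta$. For a virtual edge we take this as the definition of $w(e)$, and we do likewise below.

Now suppose that $i$ is a base link at $e$. Since $\alpha_i\le0$, every other link has $\alpha_j\ge2\beta$ and is not a base link. All optimal pairs therefore contain $i$, and

$$\alpha_j=2\beta-\alpha_i=w(e)\qquad\text{for all }j\ne i.$$

The leaf link cannot take the value 2, as $w(e)\ge2\beta$. By (D1) and Lemma 10, every $N_j$ with $j\ne i$ detects parity. Since $0\in A_i$, some optimal pattern is a 2 on a cell link $k\ne i$. In particular $e$ is not private.

If $2\notin A_i$, then $N_i$ also detects parity. The identity

$$\varepsilon_k=\varepsilon_i-\sum_{j\ne i,k}\varepsilon_j$$

then shows that $M_k$ detects parity, although $k$ is not a base link. Hence $2\in A_i$ and $\beta_i=\beta$. Thus $e$ is a sum edge, and all its cells have $\beta(Q)=\beta$. By (13), $w(e)$ is the sum of the $\alpha_j$ over the other links of the cell whose base is $e$.

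*Case 2. No optimal pattern contains a 2.* Then $A_i=\{0,1\}$ and $\alpha_i\ne0$ for every link at $e$. By Lemma 10, all cell links are base links and have $\alpha_i<0$. The optimal patterns correspond to the nonempty even sets of links of minimum $\alpha$-weight.

If $d(e)=1$, there is only one nonempty even set. If $d(e)$ is even, the set of all cell links is the only minimizer. Both contradict $|A_i|=2$. So $d(e)\ge3$ is odd.

The minimizers now arise from the set of all cell links by adding or removing one link with smallest $|\alpha_i|$. As every link takes both values, all $|\alpha_i|$ are equal. Thus $e$ is a pole, and $\alpha_i=-w(e)<0$ on its cell links.

In both cases, $\alpha_j=w(e)$ on every link at $e$ that is not a base link. Induction along the definition of $\ell$ gives $w(e)=\ell(e)\beta(Q)$ at unit and sum edges. At a pole, (13) gives $w(e)=(\ell(Q)-2)\beta(Q)$, which forces $\ell(Q)\ge3$. □

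By Lemmas 7 and 11, the given facet and (10) have the same left side, so they coincide.

It remains to recover the marked quotient from its inequality. The classes are the components formed by the edges with coefficient zero. Next, apply the proof of Lemma 7 with $u=w$. Good states are optimal, so $\alpha_i=a_i'=a(Q,e)$ for each cell link $i=(Q,e)$. The bases are therefore given by the cell links with $\alpha_i\le0$, and these depend only on $w$. This completes the proof of Theorem 6. □

## 5. The polyhedron STD(G,T).

Let $T$ be arbitrary again. A potential on a reduced quotient is *dyadic* if all its values are powers of two and

$$\beta(Q)\in\{\mu(e),\,2\mu(e)\}\qquad\text{for every link }(Q,e).\tag{14}$$

Here we use the original tree $\mathcal T$, without the added leaves. Up to scaling, a dyadic potential is specified by one binary choice for each link, subject only to (2). Its *dyadic inequality* is

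$$\sum_{e\text{ real}}\mu(e)x(e)\ \ge\ \sum_e\mu(e)-\sum_Q\beta(Q).\tag{15}$$

If $H$ has no Steiner nodes and all values are 1, then (15) is a Steiner partition inequality. For another example, take a cycle on $k$ Steiner nodes and add, for each of its edges, a terminal adjacent to both ends. Give the central cell the value 2 and everything else the value 1. Then (15) reads $x(E)\ge2k-2$, which for odd $k$ is the odd hole inequality of [2].

**THEOREM 12.** *If $G$ is series-parallel, then $\mathrm{STD}(G,T)$ is described by $x\ge0$, the inequalities $x(\delta(W))\ge1$ for Steiner cuts, and the lifts of the dyadic inequalities of the reduced quotients of $G$. In particular, every facet is defined by an inequality whose nonzero edge coefficients are powers of two.*

The inequalities are valid by Lemma 4. By Lemma 1, it suffices to show that a facet $wx\ge b$ with $w>0$ for a reduced quotient $H$ is a multiple of a dyadic inequality.

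Let $C$ be the pointed cone of the vectors $(\beta,\mu,\eta)$ that satisfy (1), (6), (7), $\eta\ge0$, and $\mu(e)\ge0$ for real $e$. Each point of $C$ gives a valid inequality (15).

Take the optimal potential of Lemma 4. By that lemma, the inequality with coefficients $\max(\mu(e),0)\le w(e)$ and right side $b$ is valid. Since $wx\ge b$ defines a facet, $\mu=w$ on the real edges. So the facet comes from a point of $C$. Write this point as a sum of vectors on extreme rays. Each of them gives a nonnegative multiple of the facet. Hence some $\xi=(\beta,\mu,\eta)$ *on an extreme ray* of $C$ gives $wx\ge b$. We shall prove (14) for $\xi$.

For a Steiner node $v$, give each cell $Q$ of $\mathcal T_v$ the *charge* $\beta(Q)$, and each edge $e$ of $\mathcal T_v$ the charge $-\mu(e)-\eta(e,v)$. Here $\eta(e,v)=0$ if $e$ is not bare. Inequality (7) says that the total charge is nonnegative. Call $v$ *tight* if it is zero.

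Call a link $i=(Q,e)$ *slack* if $e$ is not bare and $\mu(e)<\beta(Q)$. For a link $i=(Q,e)$ and a tight end $v$ of $e$, let $p(i,v)$ be the charge of the part of $\mathcal T_v$ on the side of $Q$. Let $p(i)$ be the vector of these numbers; it has at most two entries.

**LEMMA 13.** *If $i=(Q,e)$ is slack, then $p(i)$ has a nonzero entry, and all its entries lie in $[0,\mu(e)]$.*

*Proof.* Root $\mathcal T_v$ at $e$, and pair each cell with its unique child. By (1) and (6), each pair has nonnegative charge. So $p(j,v)\ge0$ for all links $j$ at $e$. Since $v$ is tight, these numbers sum to $\mu(e)$. This proves the bounds.

Suppose that $p(i)$ has no nonzero entry. Keep $\xi$ on the side of $Q$, and replace it by zero on the other side. The only constraints involving both sides are $\mu(e)\le\beta(Q)$ and (7) at the ends of $e$. So the new vector satisfies with equality every constraint that is tight for $\xi$. It is not a multiple of $\xi$, because both sides contain real edges. This contradicts extremality. □

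The components of $\mathcal T$ obtained by deleting the slack links are called *clusters*. In a cluster $K$, all cells and all nonbare edges have the same value, which we denote by $\lambda(K)$. It is positive: this follows from Lemma 13 if there is a slack link, and from $w>0$ otherwise. For a slack link $i$ at $K$, the entries of $p(i)$ are at most $\lambda(K)$.

By (6), the charge at $v$ of a bare edge $uv$ in $K$ is $-\lambda(K)+\eta(uv,u)$. Hence, for each tight node $v$ such that $\mathcal T_v$ meets $K$,

$$m(K,v)\,\lambda(K)+\sum_{uv\in K\text{ bare}}\eta(uv,u)+\sum_i\sigma(K,i)\,p(i,v)=0.\tag{16}$$

Here the integer $m(K,v)$ is the number of cells minus the number of edges in $K\cap\mathcal T_v$. The last sum runs over the slack links at $K$ whose edge contains $v$. The sign $\sigma(K,i)$ is $+1$ if $K$ contains the edge of $i$, and $-1$ if it contains the cell. It does not depend on $v$.

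Regard (16) as a linear system whose unknowns are the $\lambda(K)$, the $p(i,v)$, and those $\eta(e,v)$ that are positive in $\xi$. We write its solutions with primes. A solution determines $(\beta',\mu',\eta')$, using (6) for the bare edges. Summing (16) over $K$ shows that this vector satisfies with equality all the constraints that are tight for $\xi$. Summing over one side of a link shows that it determines $p'$. By extremality, *the solutions of* (16) *form a line*.

We use two standard properties of a 0/1 matrix $B$ with at most two ones in each column. View $B$ as the incidence matrix of a graph, in which columns with a single one are half-edges.

(B1) The system $Bt=r$ is solvable if and only if, in every bipartite component without half-edges, $r$ has equal sums on the two color classes.

(B2) If the columns are independent and $Bt$ is integral, then $2t$ is integral. Indeed, each component is a tree, a tree with one half-edge, or a graph whose only cycle is odd, and one solves by removing leaves.

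Call a slack link $i$ *skew* if $p(i)$ has two entries that are positive and distinct. Otherwise $p(i)$ is a positive multiple of a nonzero 0/1 vector.

**LEMMA 14.** *No link is skew.*

*Proof.* It suffices to prove the following claim. Applied to both sides of a skew link, it gives two independent solutions of (16), a contradiction.

*Claim.* If $i$ is skew, then the equations of the clusters on either side of $i$ can be solved for any prescribed $p'(i)\in\mathbb R^2$.

*Proof of the claim.* We use induction on the number of clusters on the chosen side. Let $K$ be its cluster at $i$, and let $uv$ be the edge of $i$.

Consider another slack link $j$ at $K$. If $j$ is skew, the equations beyond $j$ can be solved for any $p'(j)$, by induction. If not, they can be solved for any multiple of $p(j)$, by scaling $\xi$. So it suffices to solve the equations of $K$, which take the form

$$Bt+m(K,\cdot)\,\lambda'+\sigma(K,i)\,p'(i)=0.$$

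Here $B$ has two unit columns for each skew $j$, one 0/1 column for each other $j$, and one column with at most a single one for each unknown $\eta$ in $K$. Signs are absorbed into $t$. The system is solvable for $(\lambda',p'(i))=(\lambda(K),p(i))$.

Apply (B1). A component containing neither $u$ nor $v$ gives a condition $k\lambda'=0$. As $\lambda(K)>0$ satisfies it, $k=0$.

If two different components gave conditions, one containing $u$ and the other $v$, then $p(i,u)$ and $p(i,v)$ would be integer multiples of $\lambda(K)$. Both lie in $(0,\lambda(K)]$, so they would be equal, although $i$ is skew.

Thus at most one condition remains. It equates $k\lambda'$ to $p'(i,u)$, to $p'(i,v)$, or to $p'(i,u)\pm p'(i,v)$. Each of these expressions is nonzero at $p(i)$, so $k\ne0$. We can therefore meet the condition by choosing $\lambda'$. This proves the claim and the lemma. □

**LEMMA 15.** *The vector $\xi$ satisfies* (14).

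*Proof.* By Lemma 14, the equations of a cluster $K$ read

$$Bt+m(K,\cdot)\,\lambda(K)=0,$$

where $B$ is a 0/1 matrix with at most two ones in each column. There is one column for each slack link $i$ at $K$, and its entry in $t$ is, up to sign, the common value of the nonzero entries of $p(i)$. There is also one column for each positive $\eta$ in $K$.

The columns are independent. Otherwise, by scaling $\xi$ separately beyond each slack link, we would obtain a nonzero solution of (16) with $\lambda'(K)=0$. By (B2), all entries of $t$ are integer multiples of $\lambda(K)/2$.

Let $i=(Q,e)$ be slack, and apply this to the clusters at its two ends. The nonzero value in $p(i)$ lies in both $\{\mu(e)/2,\mu(e)\}$ and $\{\beta(Q)/2,\beta(Q)\}$. Since $\mu(e)<\beta(Q)$, we get $\beta(Q)=2\mu(e)$.

If $e$ is bare, then by (6) $\mu(e)$ is an integer multiple of $\beta(Q_e)/2$. It is positive because $e$ is real, so it equals $\beta(Q_e)/2$ or $\beta(Q_e)$. All remaining links have $\mu(e)=\beta(Q)$. □

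Since $\mathcal T$ is connected, (14) allows us to scale $\xi$ so that all values of $\beta$ and $\mu$ are powers of two. This proves Theorem 12. □

## 6. Concluding remarks.

For series-parallel graphs, we have obtained a minimal description of $\mathrm{GTSP}(G)$ and a finite explicit description of $\mathrm{STD}(G,T)$. In both, the coefficients are products of small local ratios along the tree of cells. For Steiner trees the ratios are 1 and 2. For tours they are the factors in (9), which are smaller than $|V|$ because $\ell(Q)$ is the length of a path of $\hat H$. So when the edge coefficients of a facet of $\mathrm{GTSP}(G)$ are scaled to coprime integers, every prime factor of a nonzero coefficient is smaller than $|V|$.

Some questions remain. Theorem 12 concerns the dominant, not the bounded Steiner tree polytope, and it does not say which dyadic inequalities define facets. For $\mathrm{GTSP}(G,T)$ with $T\ne V$, Theorem 5 still uses real parameters. Its conditions (2) and (4)–(5) are those that lead, separately, to the dyadic ratios and to the markings. It would be worth deciding whether a combination of these two constructions gives all the facets.

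## REFERENCES

[1] M. Baïou and A. R. Mahjoub, *The Steiner traveling salesman polytope and related polyhedra*, SIAM J. Optim., 13 (2002), pp. 498–507.

[2] S. Chopra and M. R. Rao, *The Steiner tree problem* I *and* II, Math. Program., 64 (1994), pp. 209–229 and 231–246.

[3] M. Conforti, S. Fiorini, and K. Pashkovich, *Cut dominants and forbidden minors*, SIAM J. Discrete Math., 30 (2016), pp. 1571–1589.

[4] G. Cornuéjols, J. Fonlupt, and D. Naddef, *The traveling salesman problem on a graph and some related integer polyhedra*, Math. Program., 33 (1985), pp. 1–27.

[5] M. Didi Biha, H. Kerivin, and A. R. Mahjoub, *Steiner trees and polyhedra*, Discrete Appl. Math., 112 (2001), pp. 101–120.

[6] J. Fonlupt and D. Naddef, *The traveling salesman problem in graphs with some excluded minors*, Math. Program., 53 (1992), pp. 147–172.

[7] D. R. Fulkerson, *Blocking and anti-blocking pairs of polyhedra*, Math. Program., 1 (1971), pp. 168–194.

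[8] M. X. Goemans, *The Steiner tree polytope and related polyhedra*, Math. Program., 63 (1994), pp. 157–182.

[9] F. Margot, A. Prodon, and Th. M. Liebling, *Tree polytope on 2-trees*, Math. Program., 63 (1994), pp. 183–191.

[10] R. K. Martin, R. L. Rardin, and B. A. Campbell, *Polyhedral characterization of discrete dynamic programming*, Oper. Res., 38 (1990), pp. 127–138.

[11] D. Naddef and G. Rinaldi, *The symmetric traveling salesman polytope and its graphical relaxation: Composition of valid inequalities*, Math. Program., 51 (1991), pp. 359–400.

[12] H. D. Ratliff and A. S. Rosenthal, *Order-picking in a rectangular warehouse: A solvable case of the traveling salesman problem*, Oper. Res., 31 (1983), pp. 507–521.

[13] W. T. Tutte, *Connectivity in Graphs*, University of Toronto Press, Toronto, 1966.
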